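# D-orientation paths for Lipschitz functions and nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao proved that a continuous complementarity problem (CP) without a solution has a d-orientation sequence for every $d>0$. We determine when this sequence can be replaced by a locally rectifiable path from the origin. For a locally Lipschitz function on $\mathbb R^n$, $n\ge2$, this is possible for almost every $d$, over any pointed closed convex cone. If the cone is semialgebraic and the function is of class $C^{k,\alpha}$ with $s=k+\alpha\ge1$, the exceptional vectors $d$ form a set of zero $(n-1+1/s)$-dimensional Hausdorff measure. In that case, the mean length needed to reach accuracy $\delta$ or the boundary of a fixed ball is $O(\delta^{-(n-1)/s})$. Examples on the orthant show that both exponents are optimal, and that under any modulus of continuity weaker than Lipschitz the path can fail to exist for every $d$.

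*Keywords:* Complementarity problems; d-orientation path; alternative theorem; Hausdorff measure

## 1. Introduction

Let $n\ge2$, let $f:\mathbb R^n\to\mathbb R^n$ be continuous, and let $K\ne\{0\}$ be a pointed closed convex cone with dual cone $K^*$. The complementarity problem (CP) asks for a vector $x$ with

$$x\in K,\qquad f(x)\in K^*,\qquad x^{\mathrm T}f(x)=0. \tag{1}$$

For $K=\mathbb R^n_+$, the main theorem of Zhao [20, Theorem 2.1] says that either (1) is solvable, or for every $d>0$ there is a *d-orientation sequence*. This is a sequence $x^r\ge0$ with $\|x^r\|\to\infty$ such that, for some $\mu^r>0$,

$$f_i(x^r)=-\mu^rd_i\ \text{ if }x_i^r>0,\qquad f_i(x^r)\ge-\mu^rd_i\ \text{ if }x^r_i=0. \tag{2}$$

Related alternatives use exceptional families [12,21].

Two stronger kinds of conclusion are known. Eaves [6] obtained a *connected set* of stationary points for every continuous $f$; see [11,13] for extensions. Such a set need not contain a path. Probability-one homotopy theorems [5,18] give a *path* for almost every value of a parameter. They rest on Sard's theorem and so require second-order smoothness, and nonsmooth problems are treated in [2] by smoothing the function. For (2) with $f\in C^{k,\alpha}$ and $s=k+\alpha$, the regular value argument discards a set of vectors $d$ whose dimension is bounded by $n-1+2/s$ (see the account in [9]). This bound says nothing when $s<2$, and the argument does not estimate the length of the path.

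In this paper we replace the sequence in Zhao's alternative by a locally rectifiable path of points satisfying (2), under the weakest possible modulus of continuity. The results are as follows.

* For locally Lipschitz $f$ and any $K$, the path exists for almost every $d$ unless (1) is solvable (Theorem 2.1).
* For $s\ge1$ and semialgebraic $K$, the exceptional set is null for the Hausdorff measure of dimension $n-1+1/s$, and the mean length obeys an explicit bound (Theorems 3.1 and 3.2). This covers the orthant, second-order cones and semidefinite cones.
* On the orthant, the Lipschitz hypothesis, the dimension $n-1+1/s$ and the exponent in the length bound are all sharp (Theorems 4.1–4.3).

For merely continuous $f$ we claim nothing beyond Eaves' theorem. Theorem 4.1 shows that no path theorem holds in that generality.

The Lipschitz case combines Eaves' theorem with a coarea argument familiar from the study of level sets [1]. The main work lies in the case $s>1$, which needs a coarea inequality for measures of fractional dimension (Lemma 3.3). The closest result we know is that of Ferone, Korobkov and Roviello [9], which shows that the critical part of a typical level set has zero length. We use their theorem, and we bound the length of the remaining part.

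Section 2 introduces d-orientation paths and treats Lipschitz functions. Section 3 proves the length estimate and the bound on the exceptional set. Section 4 contains the sharpness results.

## 2. General alternative theorems

Let $S$ be the solution set of (1), and let $\Omega=\operatorname{int}K^*$. We write $\Pi_A$ for the projection onto a closed convex set $A$, $B(x,\rho)$ for a closed ball, and $\mathcal H^p$ for Hausdorff measure. For $d\in\Omega$ put

$$\mu_d(x)=\max\Big\{-\frac{y^{\mathrm T}f(x)}{y^{\mathrm T}d}:\ y\in K,\ \|y\|=1\Big\}.$$

This is the least $\mu$ with $f(x)+\mu d\in K^*$, and it is continuous in $(d,x)$. Define

$$O_d=\{x\in K:\ \mu_d(x)>0,\ \ x^{\mathrm T}(f(x)+\mu_d(x)d)=0\}.$$

On the orthant, $O_d$ is exactly the set of points satisfying (2) with some positive multiplier. A point $x\in O_d$ solves the CP for $f$ shifted by the vector $\mu_d(x)d$, so $\mu_d(x)$ measures its accuracy. A limit of points of $O_d$ either lies in $O_d$, or has $\mu_d=0$ and lies in $S$.

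For $\delta,R>0$ let

$$O_d(\delta,R)=\{x\in O_d:\ \mu_d(x)\ge\delta,\ \|x\|\le R\},\qquad \ell_d(\delta,R)=\mathcal H^1(O_d(\delta,R)).$$

The compact set $O_d(\delta,R)$ depends upper semicontinuously on $d$. So does its approximating measure $\mathcal H^1_\varepsilon$, computed with open covers. Hence $\ell_d(\delta,R)$ is a Borel function of $d$.

The first assertion of the next lemma is essentially Eaves' theorem [6], and we follow his argument.

**Lemma 2.1.** *Let $0<\delta<\mu_d(0)$ and $R>0$. Then $O_d(\delta,R)$ contains a compact connected set joining $0$ to a point $x$ with $\mu_d(x)=\delta$ or $\|x\|=R$. If $\ell_d(\delta,R)<\infty$, this set can be taken to be a simple arc of length at most $\ell_d(\delta,R)$.*

**Proof.** Let $K_r=\{x\in K:d^{\mathrm T}x\le r\}=rK_1$ and $b=2R\|d\|$. The map $(r,x)\mapsto\Pi_{K_r}(x-f(x))$ is continuous from $[0,b]\times K_b$ into the compact convex set $K_b$. Browder's theorem [4] states that the fixed point pairs $(r,x)$ of such a map contain a compact connected set meeting both $r=0$ and $r=b$. Each of these pairs satisfies $x\in K_r$ and

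$$x^{\mathrm T}f(x)=\min_{y\in K_r}y^{\mathrm T}f(x)=-r\max\{\mu_d(x),0\}.$$

If $\mu_d(x)\le0$, then $x\in S$. Otherwise

$$0\le x^{\mathrm T}(f(x)+\mu_d(x)d)=\mu_d(x)(d^{\mathrm T}x-r)\le0,$$

so $x\in O_d$ and $d^{\mathrm T}x=r$.

Projecting to the $x$-space gives a compact connected set $\Gamma\subset O_d\cup S$. It contains $0$ and a point outside the closed set $F=\{\mu_d\ge\delta\}\cap B(0,R)$. By the boundary bumping theorem, the component of $0$ in $\Gamma\cap F$ meets the boundary of $F$. This proves the first assertion. The second holds because a compact connected set of finite $\mathcal H^1$ measure is arcwise connected, and the length of a simple arc equals its $\mathcal H^1$ measure [8, Chapter 3]. □

**Definition 2.1.** A *d-path* is a 1-Lipschitz map $\gamma$, defined on $[0,T]$ or $[0,\infty)$, with $\gamma(0)=0$ and $\gamma(t)\in O_d$ for all $t$ except possibly $t=T$. It is *complete* if one of the following holds:

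(a) it is defined on $[0,T]$ and $\gamma(T)\in S$;

(b) it is defined on $[0,\infty)$, it has cluster points as $t\to\infty$, and all of them lie in $S$;

(c) it is defined on $[0,\infty)$ and $\|\gamma(t)\|\to\infty$.

In case (c) we call $\gamma$ a *d-orientation path*.

**Remark 2.1.** On the orthant, a d-orientation path gives the d-orientation sequence $x^r=\gamma(r)$.

**Lemma 2.2.** *If $\ell_d(\delta,R)<\infty$ for all $\delta,R>0$, then a complete d-path exists.*

**Proof.** If $0\in S$, take $T=0$. Otherwise $\mu_d(0)>0$. For large $j$, let $\gamma_j:[0,T_j]\to O_d$ be the arc of Lemma 2.1 for $\delta=1/j$ and $R=j$, parametrized by length. Extend it as a constant beyond $T_j$. Along a subsequence, $T_j\to T_*\in[0,\infty]$, and $\gamma_j$ converges locally uniformly to a 1-Lipschitz map $\gamma:[0,\infty)\to O_d\cup S$. If $\gamma$ meets $S$, we stop it at the first such time and obtain (a).

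Suppose that $\gamma$ stays in $O_d$. If $T_*$ were finite, then $\|\gamma_j(T_j)\|<j$ for large $j$, so $\mu_d(\gamma_j(T_j))=1/j$ and $\mu_d(\gamma(T_*))=0$. Hence $T_*=\infty$.

During $[0,T_j]$, the simple arc $\gamma_j$ spends time at most $\ell_d(\delta,R)$ in $O_d(\delta,R)$. By Fatou's lemma, $\gamma$ spends finite time in each open set $\{x:\mu_d(x)>\delta,\ \|x\|<R\}$. On the other hand, a 1-Lipschitz map spends infinite time in every neighborhood of each of its cluster points. So no cluster point lies in $O_d$, and (b) or (c) holds. □

In the proofs of Theorems 2.1 and 3.1 we rotate coordinates so that $(1,0,\dots,0)^{\mathrm T}\in K$. Then $d_1>0$ on $\Omega$. For $u_1>0$ we write $\pi(u)=(u_2/u_1,\dots,u_n/u_1)$.

**Theorem 2.1.** *If $f$ is locally Lipschitz, then a complete d-path exists for almost every $d\in\Omega$. In particular, either (1) has a solution, or $f$ has a d-orientation path for almost every $d\in\Omega$.*

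**Proof.** Put $u(z)=\Pi_K(z)-z-f(\Pi_K(z))$. The map $G=\pi\circ u$ is locally Lipschitz on the open set $\{u_1>0\}$. By the coarea formula [7], for almost every $y\in\mathbb R^{n-1}$ all compact subsets of $G^{-1}(y)$ have finite $\mathcal H^1$ measure. Almost every $d\in\Omega$ has $\pi(d)$ among these values.

For $x\in O_d(\delta,R)$, let $z=x-f(x)-\mu_d(x)d$. Then $\Pi_K(z)=x$ and $u(z)=\mu_d(x)d$. Thus $O_d(\delta,R)$ is the image of a compact subset of $G^{-1}(\pi(d))$ under the 1-Lipschitz map $\Pi_K$. Now apply Lemma 2.2. □

## 3. s-Order smoothness and the length of d-paths

**Definition 3.1.** For $s>0$ write $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$. For a $C^k$ map $g$ on a convex set, let $[g]_s$ be the $\alpha$-Hölder constant of $D^kg$, and let

$$\|g\|_s=[g]_s+\max_{j\le k}\sup\|D^jg\|.$$

We write $f\in\mathrm{Lip}^s$ if $\|f\|_s$ is finite on every ball. Thus $\mathrm{Lip}^1$ consists of the locally Lipschitz maps.

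In the next three lemmas, $C$ denotes constants depending only on $m$, the order of smoothness and the bound $A$. We use finite Borel measures $\sigma$ on $\mathbb R^m$, $m\ge1$, such that

$$\sigma(B(y,\rho))\le\rho^{\,m-1+1/s}\qquad\text{for all }y\text{ and all }\rho>0. \tag{3}$$

For $t>1$, the first lemma is a weak form of known results on roots of smooth functions [10]. We include a short proof.

**Lemma 3.1.** *Let $t>0$, and let $J\in C^\infty(\mathbb R^m)$ vanish outside $[-2,3]^m$, with $\|J\|_t\le A$. Put $U=\{J\ne0\}$. There is a continuous function $w\ge0$, locally Lipschitz on $U$, such that*

$$\{w>0\}=U,\qquad |J|\le Cw^t,\qquad\int_U\|\nabla w\|\,dx\le C .$$

**Proof.** For $t\le1$, take $w(x)=\operatorname{dist}(x,\mathbb R^m\setminus U)$.

For $t>1$, take $w=|J|^{1/t}$. By Fubini's theorem, it suffices to bound the variation of $w$ on each segment of length 5 parallel to an axis. Variation is lower semicontinuous under uniform convergence. We may therefore assume that $J$ is a nonconstant polynomial on the segment, with $\|J\|_t\le A+1$.

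Write $t=l+\beta$, with $l\ge1$ an integer and $0<\beta\le1$. The zeros $c_1<\dots<c_N$ of $J'$ cut the segment into intervals of monotonicity. On each of them, the variation of $w$ is at most $2(\operatorname{osc}J)^{1/t}$.

If $i+l\le N$, Rolle's theorem shows that each of $J',\dots,J^{(l)}$ has a zero in $[c_i,c_{i+l}]$. The oscillation of $J$ there is thus at most $C(c_{i+l}-c_i)^t$. So $[c_i,c_{i+1}]$ contributes at most $C(c_{i+l}-c_i)$, and these contributions sum to at most $5lC$. At most $l+1$ intervals remain, and each contributes at most $C$. □

For a $C^1$ map $G:\mathbb R^m\to\mathbb R^m$, let

$$N_G(y)=\#\{x:\ G(x)=y,\ \det DG(x)\ne0\}.$$

Regular preimages persist under small perturbations, so $N_G(y)$ is lower semicontinuous in $(G,y)$ for $C^1$ convergence. For $m=1$, the next lemma is closely related to the variation estimates of Laczkovich and Preiss [14].

**Lemma 3.2.** *Let $s>1$, and let $G:\mathbb R^m\to\mathbb R^m$ vanish outside $[-1,2]^m$, with $\|G\|_s\le A$. If $\sigma$ satisfies (3), then $\int N_G\,d\sigma\le C$.*

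**Proof.** We begin with a standard trace inequality. If $N\ge0$ is Lipschitz with compact support and $\varepsilon>0$, then for every $y$ (see [7, Section 4.5])

$$N(y)\le C\varepsilon^{-m}\int_{B(y,\varepsilon)}N\,dz+C\int_{B(y,\varepsilon)}\frac{\|\nabla N(z)\|}{\|z-y\|^{m-1}}\,dz .$$

Summing (3) over dyadic shells gives $\int_{B(z,\varepsilon)}\|z-y\|^{1-m}d\sigma(y)\le C\varepsilon^{1/s}$. Hence, by Fubini's theorem,

$$\int N\,d\sigma\le C\varepsilon^{1/s-1}\int N\,dz+C\varepsilon^{1/s}\int\|\nabla N\|\,dz. \tag{4}$$

By mollification and Fatou's lemma, we may assume that $G$ is $C^\infty$ and vanishes outside $[-2,3]^m$. The Jacobian $J=\det DG$ satisfies $\|J\|_{s-1}\le C$. Take $w$ and $U$ from Lemma 3.1 with $t=s-1$.

Let $\chi(\tau)=\max\{0,1-|\log_2\tau|\}$ for $\tau>0$, and $\chi(0)=0$. For $j\in\mathbb Z$ put

$$\chi_j=\chi(2^jw),\qquad U_j=\{2^{-j-1}\le w\le2^{-j+1}\},\qquad N_j(y)=\sum_{G(x)=y}\chi_j(x).$$

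The functions $\chi_j$ sum to the indicator of $U$, so $N_G=\sum_jN_j$. Each $\chi_j$ is Lipschitz and is supported in the compact set $U_j$, near which $G$ is a local diffeomorphism. Therefore $N_j$ is Lipschitz with compact support, and almost everywhere

$$\|\nabla N_j(y)\|\le\sum_{x\in U_j,\ G(x)=y}\|DG(x)^{-1}\|\,\|\nabla\chi_j(x)\| .$$

By Cramer's rule, $|J|\,\|DG^{-1}\|\le C$ on $U$. The area formula now gives

$$\int N_j\,dy=\int\chi_j|J|\,dx\le C2^{-j(s-1)}\operatorname{vol}(U_j),\qquad\int\|\nabla N_j\|\,dy\le C2^j\int_{U_j}\|\nabla w\|\,dx .$$

Apply (4) to $N_j$ with $\varepsilon=2^{-js}$. The powers of 2 cancel in both terms, leaving

$$\int N_j\,d\sigma\le C\int_{U_j}(1+\|\nabla w\|)\,dx .$$

No point lies in more than three of the sets $U_j$. Summing over $j$ and using Lemma 3.1 completes the proof. □

**Lemma 3.3.** *Let $s\ge1$, and let $G:(0,1)^{m+1}\to\mathbb R^m$ satisfy $\|G\|_s\le A$. If $\sigma$ satisfies (3), then*

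$$\int\mathcal H^1(G^{-1}(y))\,d\sigma(y)\le C .$$

**Proof.** If $s=1$, then $\sigma$ is at most a constant times Lebesgue measure, and the coarea formula applies.

Let $s>1$. By Whitney's extension theorem [17, Chapter VI] and a cutoff, extend $G$ to $\mathbb R^{m+1}$ so that it vanishes outside $[-1,2]^{m+1}$ and $\|G\|_s\le C$. Let $Z=\{\operatorname{rank}DG<m\}$.

For a $C^{k,\alpha}$ map $\mathbb R^{m+1}\to\mathbb R^m$ with $k\ge1$, and any $p>m-1$, Theorem 1.1 of [9] states that

$$\mathcal H^{\,2-(k+\alpha)(p-m+1)}(Z\cap G^{-1}(y))=0\qquad\text{for }\mathcal H^p\text{-almost all }y .$$

Take $p=m-1+1/s$. By (3), $\sigma$ vanishes on $\mathcal H^p$-null sets. Hence $\mathcal H^1(Z\cap G^{-1}(y))=0$ for $\sigma$-almost all $y$.

The set $M_y=G^{-1}(y)\setminus Z$ is a one-dimensional $C^1$ manifold. Let $\tau$ be a unit tangent to it, and let $G_{i,c}$ be the restriction of $G$ to the hyperplane $x_i=c$. At a point of $M_y$ in this hyperplane, $\tau_i\ne0$ exactly when $DG_{i,c}$ is nonsingular. The area formula for the coordinate functions on $M_y$ gives

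$$\mathcal H^1(M_y)\le\sum_{i=1}^{m+1}\int_{M_y}|\tau_i|\,d\mathcal H^1=\sum_{i=1}^{m+1}\int_{-1}^2N_{G_{i,c}}(y)\,dc .$$

Integrate with respect to $\sigma$ and apply Lemma 3.2 to each $G_{i,c}$. □

To obtain the right dependence on $\delta$, we use Yomdin's method of local polynomial approximation [19] and the Yomdin–Gromov algebraic lemma [3, Theorem 1], in the following form.

*A semialgebraic set $X\subset[-b,b]^N$ of dimension at most $n$ is covered by the images of at most $C$ maps $(0,1)^n\to X$ of class $C^r$, whose derivatives up to order $r$ are bounded by $C$. The constant $C$ depends only on $b,N,n,r$ and on the number and degrees of the polynomials defining $X$.*

In particular, $C$ does not depend on the coefficients of these polynomials.

**Theorem 3.1.** *Let $K$ be semialgebraic, let $s\ge1$ and $f\in\mathrm{Lip}^s$, and let $D\subset\Omega$ be compact. Let $\nu$ be a Borel measure on $D$ with $\nu(B(d,\rho))\le\rho^{\,n-1+1/s}$ for all balls. Then, for all $\delta,R>0$,*

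$$\int_D\ell_d(\delta,R)\,d\nu(d)\le CR\Big(1+R\,(L/\delta)^{1/s}\Big)^{n-1}, \tag{5}$$

*where $L=[f]_s$ on $B(0,2R)$, and $C$ depends only on $n,s,K,D$.*

**Proof.** All constants below depend only on $n,s,K,D$.

Let $\sigma$ be the image of $\nu$ under $\pi$. For $\rho\le1$, the set $D\cap\pi^{-1}(B(y,\rho))$ is covered by $C/\rho$ balls of radius $\rho$. Also $\nu(D)\le C$. So $\sigma/C$ satisfies (3) with $m=n-1$.

Put $a=\min_Dd_1$ and $b=\max_D\|d\|/d_1\ge1$. Let $\rho=\min\{R,c(\delta/L)^{1/s}\}$, where $c>0$ is a small constant and $\rho=R$ if $L=0$. Cover $B(0,R)$ by at most $(3R/\rho)^n$ balls $B(x_0,\rho)$ with $\|x_0\|\le R$, and fix one of them. If $c$ is small enough, Taylor's formula gives

$$f(x_0+\rho z)=a\delta\,(P(z)+e(z)),\qquad\|z\|\le1,$$

where $P$ is a polynomial map of degree at most $k$ and $\|e\|_s\le1/4$.

Let $X$ be the set of $(z,v,u)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$ such that

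$$\|z\|\le1,\qquad 0<v\le4/3,\qquad u_1=1,\qquad\|u\|\le2b,$$

$$x_0+\rho z\in K,\qquad u+vP(z)\in K^*,\qquad(x_0+\rho z)^{\mathrm T}(u+vP(z))=0 .$$

Since $K^*$ is also semialgebraic, $X$ is defined by a bounded number of polynomials of bounded degree. Consider the semialgebraic map

$$(z,v,u)\mapsto(x_0+\rho z)-(u/v+P(z))$$

from $X$ to $\mathbb R^n$. The projection of its value onto $K$ is $x_0+\rho z$. So the value determines $z$, then $u/v$, and then $v$ and $u$, because $u_1=1$. The map is therefore injective, and $\dim X\le n$.

Apply the algebraic lemma with $r=k+1$. For each of the resulting maps $\varphi(\xi)=(z(\xi),v(\xi),u(\xi))$, define

$$G_\varphi(\xi)=\pi\big(u(\xi)-v(\xi)\,e(z(\xi))\big),\qquad\xi\in(0,1)^n .$$

The first coordinate of the argument of $\pi$ is at least $2/3$. Hence $\|G_\varphi\|_s\le C$.

Now let $d\in D$ and $x=x_0+\rho z\in O_d(\delta,R)$, with $\|z\|\le1$. Put $g=\mu_d(x)d/(a\delta)$ and $p=g+e(z)$. Since $g_1\ge1$ and $\|g\|\le bg_1$, we have

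$$p_1\ge\tfrac34g_1\ge\tfrac34,\qquad\|p\|\le\tfrac54bg_1\le2bp_1 .$$

Moreover, $p+P(z)=(f(x)+\mu_d(x)d)/(a\delta)$ lies in $K^*$ and is orthogonal to $x$. So $(z,1/p_1,p/p_1)$ lies in $X$ and equals $\varphi(\xi)$ for some $\varphi$ and $\xi$. For this $\xi$ we have $G_\varphi(\xi)=\pi(g/p_1)=\pi(d)$.

Thus $O_d(\delta,R)\cap B(x_0,\rho)$ is covered by the images of the sets $G_\varphi^{-1}(\pi(d))$ under the $C\rho$-Lipschitz maps $\xi\mapsto x_0+\rho z(\xi)$. By Lemma 3.3,

$$\int_D\mathcal H^1\big(O_d(\delta,R)\cap B(x_0,\rho)\big)\,d\nu(d)\le C\rho .$$

Summing over the balls gives the bound $CR(R/\rho)^{n-1}$, and (5) follows. □

**Remark 3.1.** A suitable multiple of Lebesgue measure on $D$ is an admissible $\nu$. By Lemma 2.1, inequality (5) bounds the mean length of a shortest d-path that reaches accuracy $\delta$ or the sphere $\|x\|=R$. Only the highest-order seminorm of $f$ enters the bound.

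We can now prove the main alternative theorem.

**Theorem 3.2.** *Let $K$ be semialgebraic, let $s\ge1$, and let $f\in\mathrm{Lip}^s$. There is a Borel set $E\subset\Omega$ with*

$$\mathcal H^{\,n-1+1/s}(E)=0$$

*such that a complete d-path exists for every $d\in\Omega\setminus E$. In particular, either (1) has a solution, or $f$ has a d-orientation path for every $d\in\Omega\setminus E$.*

**Proof.** Let $E_j=\{d\in\Omega:\ell_d(1/j,j)=\infty\}$ and $q=n-1+1/s$. Suppose that $\mathcal H^q(E_j)>0$. Frostman's lemma for Borel sets [15, Theorem 8.8] gives a nonzero measure $\nu$, with compact support in $E_j$, such that $\nu(B(d,\rho))\le\rho^q$ for all balls. This contradicts (5).

Hence $E=\bigcup_jE_j$ is $\mathcal H^q$-null, and Lemma 2.2 applies to every $d\in\Omega\setminus E$. □

**Corollary 3.1.** *Let $K=\mathbb R^n_+$, $s\ge1$ and $f\in\mathrm{Lip}^s$. Suppose that $f$ satisfies Karamardian's condition, or is p-order generalized coercive, or is a strictly feasible $P_*$-mapping, as defined in [20]. Then, for all $d>0$ outside an $\mathcal H^{n-1+1/s}$-null set, there is a bounded d-path that ends in $S$ or whose distance to $S$ tends to zero.*

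**Proof.** By [20], each hypothesis excludes d-orientation sequences, so $O_d$ is bounded for every $d>0$. The path given by Theorem 3.2 is therefore bounded and of type (a) or (b). □

## 4. Triangular complementarity problems

In this section $K=\mathbb R^n_+$. We prove sharpness with a single family of functions.

Let $\eta:\mathbb R\to[0,\infty)$ be $C^\infty$, nondecreasing and unbounded, with zero set $(-\infty,1]$. Given continuous functions $g_2,\dots,g_n$ on $\mathbb R$ with $g_i(0)=0$, put

$$f_1(x)=-1,\qquad f_i(x)=\eta(x_i)-g_i(x_{i-1})\quad(2\le i\le n). \tag{6}$$

Since $f_1<0$, the CP has no solution.

**Lemma 4.1.** *Let $f$ be given by (6), and let $x\in O_d$. Then $\mu_d(x)=1/d_1$, and for $i\ge2$:*

(i) *if $x_i>0$, then $\eta(x_i)<g_i(x_{i-1})$;*

(ii) *if $g_i(x_{i-1})<d_i/d_1$, then $x_i=0$;*

(iii) *if $g_i(x_{i-1})>d_i/d_1$, then $x_i>1$.*

**Proof.** We have $f_i(x)+\mu_d(x)d_i\ge0$, with equality when $x_i>0$. This gives (i), and it gives $\mu_d(x)=1/d_1$ when $x_1>0$. If $x_1=0$, then (i) forces $x=0$, and $\mu_d(0)=1/d_1$. Consequently $\eta(x_i)\ge g_i(x_{i-1})-d_i/d_1$, with equality when $x_i>0$. This gives (ii) and (iii). □

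**Definition 4.1.** A number $t$ is an *oscillation level* of $g$ on a compact interval $W$ if, for every $N$, there are $N$ nonoverlapping closed subintervals of $W$ on each of which $g-t$ takes both signs.

**Lemma 4.2.** *In (6), let $g_2=g$ and $g_i=0$ for $i\ge3$. Suppose that $d_2/d_1$ is an oscillation level of $g$ on compact intervals lying arbitrarily far to the right. Then every path component of $O_d$ is bounded.*

**Proof.** Fix $x\in O_d$ and such an interval $W$ to the right of $x_1$. Suppose that a continuous map $\gamma:[0,1]\to O_d$ starts at $x$ and that $\gamma_1$ reaches $\max W$. The first time at which $\gamma_1$ hits a point of $W$ increases with that point. By (ii) and (iii), there are then arbitrarily many nonoverlapping time intervals on which $\gamma_2$ changes by more than 1. This contradicts uniform continuity.

So the first coordinate is bounded on the path component of $x$. The second is bounded by (i), and the others vanish. □

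**Theorem 4.1.** *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\omega(h)\to0$ and $\omega(h)/h\to\infty$ as $h\to0$. There is a function $f$, with modulus of continuity $O(\omega)$ on bounded sets, such that (1) has no solution and, for every $d>0$, all path components of $O_d$ are bounded.*

**Proof.** We construct continuous piecewise linear maps $\psi_j:[0,1]\to[0,1]$ and integers $N_j$ with the following properties. Every piece of $\psi_j$ has slope $\pm3^j$ and is mapped onto an interval $[i/N_j,(i+1)/N_j]$. Each such interval is the image of $3^j$ pieces.

Start with $\psi_0(x)=x$ and $N_0=1$. Given $\psi_j$, choose $h_j\in(0,1]$ and then a multiple $N_{j+1}$ of $N_j$ such that

$$4\cdot3^jh\le2^{-j}\omega(h)\quad(0<h\le h_j),\qquad 2/N_{j+1}\le2^{-j}\omega(h_j).$$

Subdivide the pieces of $\psi_j$ according to the grid of values with mesh $1/N_{j+1}$. Replace each new piece by a zigzag with the same end values, consisting of three pieces of equal length that each cover its whole range. This defines $\psi_{j+1}$.

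The difference $\psi_{j+1}-\psi_j$ is bounded by $1/N_{j+1}$ and is $4\cdot3^j$-Lipschitz. Its modulus of continuity is therefore at most $2^{-j}\omega$. So $\psi_j$ converges uniformly to a function $\psi$ with modulus $O(\omega)$. The limit agrees with $\psi_j$ at the endpoints of the pieces of $\psi_j$. Hence every irrational $t\in(0,1)$ is an oscillation level of $\psi$ on $[0,1]$.

Let $c_0,c_1,\dots$ list each element of $\mathbb Z\cup(\mathbb Z+\sqrt2)$ infinitely often. Put $g=0$ on $(-\infty,0]$ and $g(x)=c_l+\psi(x-2l-1)$ on $[2l+1,2l+2]$, and interpolate linearly elsewhere. For every $t$, at least one of $t$ and $t-\sqrt2$ is irrational. So Lemma 4.2 applies to every $d>0$. □

The choice $\omega(h)=h(1+|\log h|)$ gives a counterexample that is locally Hölder continuous with every exponent less than 1.

**Theorem 4.2.** *For every $s\ge1$ there is $f\in\mathrm{Lip}^s$ such that (1) has no solution and the set of $d>0$ with no d-orientation path has Hausdorff dimension exactly $n-1+1/s$.*

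**Proof.** Fix an integer $M\ge2$, and put $\rho=1/(4M+1)$. Cut $[0,1]$ into $4M+1$ equal closed cells, and call the $2M$ even-numbered cells its children. Label the children by $0,\dots,M-1$, using each label twice. Repeat this affinely inside each child, and let $\mathcal I_j$ be the family of intervals of generation $j$, with $\mathcal I_0=\{[0,1]\}$.

Choose $\phi\in C^\infty(\mathbb R)$ with compact support in $(0,1)$, equal to $i/M$ near each child of $[0,1]$ with label $i$. Let $A_I$ be the increasing affine map taking $I$ onto $[0,1]$, and set

$$\psi_M=\sum_{j\ge0}\ \sum_{I\in\mathcal I_j}\rho^{js}\,\phi\circ A_I .$$

The first derivatives of distinct terms have disjoint supports. If $s=1$, they are uniformly bounded, so $\psi_M$ is Lipschitz. If $s=k+\alpha>1$, generation $j$ has $C^k$ norm $O(\rho^{j\alpha})$, so the series converges in $C^k$. The $k$th derivatives of the terms have disjoint supports and the common Hölder constant $[\phi]_s$, so $[\psi_M]_s\le2[\phi]_s$. In both cases $\psi_M\in\mathrm{Lip}^s$, with compact support in $(0,1)$.

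At the point determined by nested intervals with labels $i_1,i_2,\dots$, the value of $\psi_M$ is

$$t=\frac1M\sum_{j\ge1}i_j\,\rho^{(j-1)s}.$$

Since $\rho^s<1/M$, these values form a self-similar Cantor set of dimension

$$\frac{\log M}{s\log(4M+1)}.$$

Remove the countably many values whose labels are eventually $0$ or eventually $M-1$, and call the rest $T_M$. For $t\in T_M$, there are $2^j$ intervals of generation $j$ carrying the first $j$ labels of $t$. In each of them, continuing with the label $0$ gives a value below $t$, and continuing with $M-1$ gives a value above $t$. So $t$ is an oscillation level of $\psi_M$ on $[0,1]$.

Let $g$ vanish on $(-\infty,0]$ and equal a translate of some $\psi_M$ on each $[l,l+1]$, $l=0,1,\dots$, with every $M$ used infinitely often. Then $g\in\mathrm{Lip}^s$. By Lemma 4.2, there is no d-orientation path when $d_2/d_1\in\bigcup_MT_M$. This union has dimension $1/s$. The product inequality for Hausdorff dimension [15, Chapter 8] shows that the corresponding vectors $d$ form a set of dimension at least $n-1+1/s$. Theorem 3.2 gives the opposite inequality. □

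The last construction uses nested oscillations, in the spirit of Murty's examples for pivoting methods [16].

**Theorem 4.3.** *Let $s\ge1$, and let $D\subset\Omega$ be compact. There are $\delta,R,C>0$ such that, for every integer $N\ge1$, some $C^\infty$ function $f$ satisfies $[f]_s\le CN^s$ on $B(0,2R)$ and has the following property. For every $d\in D$, every d-path that reaches $\{\mu_d\le\delta\}$ or $\{\|x\|=R\}$ has length at least $N^{n-1}$. Consequently, the exponent $(n-1)/s$ of $L/\delta$ in (5) cannot be lowered.*

**Proof.** Choose $c$ larger than all the ratios $d_i/d_1$ with $d\in D$, and choose $\eta$ with $\eta(2)\ge c$. Let $R=2\sqrt n$ and $0<\delta<\min_D1/d_1$. In (6), take $g_i(\xi)=c\sin^2(\pi N\xi)$ for all $i\ge2$. Then $[f]_s\le CN^s$ on $B(0,2R)$.

The set $O_d$ is closed, because $S$ is empty. By Lemma 4.1, its points satisfy $\mu_d>\delta$ and $x_i<2$ for $i\ge2$. So a path as in the statement reaches $\|x\|=R$, and its first coordinate crosses $[0,1]$.

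Whenever $x_{i-1}$ crosses $[0,1]$, in either direction, it passes successively through the points $l/(2N)$, $0\le l\le2N$. At these points, $x_i$ is alternately zero and greater than 1. Hence $x_i$ crosses $[0,1]$ on $2N$ nonoverlapping time intervals. By induction, $x_n$ crosses $[0,1]$ at least $(2N)^{n-1}$ times. This proves the length bound.

Lemma 2.1 now gives $\ell_d(\delta,R)\ge N^{n-1}$ for all $d\in D$, while $L/\delta=O(N^s)$. The last assertion follows. □
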